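# Horizon-Free and Nearly Minimax-Optimal Offline Reward Learning by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline inverse reinforcement learning (IRL) seeks the set of rewards under which an expert is near-optimal, given only recorded trajectories. Kim, Zhang, Ozdaglar and Parrilo (2024) estimate this set by a linear program (LP). From $O(B^2|S||A|\log(1/\delta)/\epsilon^2)$ trajectories, they certify that accepted rewards make the expert $\epsilon$-optimal among policies whose occupancy ratio to the expert is at most $B$. Their theorem does not ensure that feasible rewards are accepted. We give an LP with $O(|S||A|)$ variables and constraints that controls both kinds of error. It estimates the expert's suboptimality within $\epsilon$, for all rewards simultaneously, from
$$O\big(B|S|\,(|A|+\log(|S|/\delta))/\epsilon^2\big)$$
trajectories. This number does not depend on the discount factor, even logarithmically, and has no burn-in term. We also prove a lower bound of $\Omega\big(B|S|(|A|+\log(1/\delta))/\epsilon^2\big)$ in the worst case over the discount factor. The bounds agree up to a universal constant whenever $|A|+\log(1/\delta)\ge\log|S|$, and up to a factor $\log|S|$ otherwise.

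## 1. Introduction

IRL asks which reward functions explain the behavior of an expert (Ng and Russell, 2000). Many rewards explain the same behavior, so recent theory takes the whole *feasible reward set* as the object to be learned (Metelli et al., 2021; 2023). An estimate of this set should be *sound*, accepting only rewards that make the expert near-optimal. It should also be *complete*, accepting every reward that makes the expert optimal.

In the offline setting, both goals are limited by the coverage of the data. Zhao et al. (2023) use pessimism to estimate a parameterization of the feasible set along a given evaluation policy. Lazzati et al. (2024; 2025) estimate inner and outer feasible sets, as well as the expert's suboptimality under each reward. These results concern episodic problems, and their bounds grow polynomially with the horizon even after returns are normalized.

Kim et al. (2024) treat discounted problems and obtain a polyhedral estimate from LP duality. They compare the expert with the set $D_B$ of occupancy measures that are at most $B$ times the expert's. Their main theorem bounds the expert's suboptimality under an accepted reward by
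$$\epsilon_g+O\Big(B\sqrt{|S||A|\log(1/\delta)/N}+B\gamma^H\Big),$$
where $\epsilon_g$ is a slack parameter and the data are $N$ trajectories of length $H$. A later extension to several demonstrators (Kim et al., 2026) refers back to that paper for sample complexity.

This theorem establishes soundness only. With the relaxation suggested there, the LP has $2^{|S|}$ variables. Moreover, once $\epsilon_g$ is large enough to admit the constant reward $1$, the theorem needs order $B^2|S|^2|A|/((1-\gamma)^2\epsilon^2)$ trajectories to certify accuracy $\epsilon$ (Appendix E).

We show that no relaxation is needed. We arrange the data so that they satisfy the flow equations exactly, and we impose the coverage bound inside the LP. Our contributions are the following.

- We give a polynomial-size LP description of an estimated reward set (Section 3.1).
- Theorem 3.3 proves soundness and completeness together. Relative to the one-sided bound above, the dependence of the sample size on $B$ drops from quadratic to linear. The bound improves further when the expert has few rare state-action pairs.
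- Lemma 3.2 shows that bounded occupancy ratios control hitting probabilities at a cost $B|S|$, for every discount factor. This is what removes the horizon.
- Theorems 4.1 and 4.2 show that the terms $B|S||A|/\epsilon^2$ and $B|S|\log(1/\delta)/\epsilon^2$ are both necessary.

Appendix A discusses further literature and the origins of the techniques.

## 2. Preliminaries

### 2.1 Markov Decision Process (MDP)

Let $S$ and $A$ be finite state and action spaces, $P$ a transition kernel, $\mu_0$ an initial distribution and $\gamma\in(0,1)$ a discount factor. Rewards are vectors $r\in[-1,1]^{S\times A}$. A policy $\pi$ has occupancy measure
$$d^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\pi(s_h=s,a_h=a)$$
and normalized value $r^\top d^\pi$. The occupancy measures form the polytope $D$ of all $d\ge0$ satisfying
$$\sum_a d(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{x,a}d(x,a)P(s|x,a)\qquad\forall s\in S.$$
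Each $d\in D$ is realized by the stationary policy $\pi(a|s)\propto d(s,a)$ (Puterman, 1994). Absolute values and the positive and negative parts $x_+,x_-\ge0$ of vectors are taken entrywise.

### 2.2 Offline IRL: Data and Learning Target

A stationary expert policy $\pi_e$, with occupancy measure $d_e$, generates $N$ independent trajectories $(s_0,a_0,\dots,a_{H-1},s_H)$. The learner knows $\gamma$, but not $P$, $\mu_0$ or $\pi_e$. We write $N_h(s,a)$ and $N_h(s,a,s')$ for the numbers of trajectories showing the given pair or transition at step $h$. The empirical law of $s_0$ is $\hat\mu_0$.

Fix $B\ge1$ and define
$$D_B=\{d\in D: d\le Bd_e\},\qquad J_B(r)=\max_{d\in D_B}r^\top d,\qquad G_B(r)=J_B(r)-r^\top d_e .$$
The set $D_B$ is the confidence set of Kim et al. (2024). Their change of variables requires $d$ to vanish where $d_e$ does, and we have made this part of the definition. Let
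$$\mathcal R_B(\epsilon)=\{r\in[-1,1]^{S\times A}:G_B(r)\le\epsilon\}.$$
The feasible reward set $\mathcal R$ consists of the rewards for which $d_e$ is optimal over all of $D$. In particular, $\mathcal R\subseteq\mathcal R_B(0)$.

## 3. Offline Inverse Reinforcement Learning

### 3.1 LP Formulation without Relaxation

**Flows.** A *killed trajectory* moves to a terminal symbol $\dagger$ with probability $1-\gamma$ after each action, and otherwise follows $P$. Under $\pi$, its last state-action pair has law $d^\pi$. An *edge* is a triple $(s,a,y)$ with $y\in S\cup\{\dagger\}$. A nonnegative function $f$ on edges is a *flow with source* $\nu$, where $\nu$ is a distribution on $S$, if
$$\sum_{a,y}f(s,a,y)=\nu(s)+\sum_{x,a}f(x,a,s)\qquad\forall s\in S.$$
Summing over $s$ shows that $f_\dagger:=f(\cdot,\cdot,\dagger)$ is a probability vector.

The expected edge counts of the killed expert form a flow $n$ with source $\mu_0$:
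$$n(s,a,s')=\tfrac{\gamma}{1-\gamma}d_e(s,a)P(s'|s,a),\qquad n(s,a,\dagger)=d_e(s,a).$$
For $w\in[0,B]^{S\times A}$, write $wf$ for the function $w(s,a)f(s,a,y)$. Then $wd_e\in D_B$ exactly when $wn$ is a flow with source $\mu_0$. In that case, $wn$ gives the expected edge counts of the corresponding killed policy.

**Empirical LP formulation.** Define
$$\hat n(s,a,s')=\frac1N\sum_{h=0}^{H-2}\gamma^{h+1}N_h(s,a,s'),$$
$$\hat n(s,a,\dagger)=\hat d(s,a):=\frac{1-\gamma}N\sum_{h=0}^{H-1}\gamma^hN_h(s,a)+\frac{\gamma^H}NN_{H-1}(s,a).$$
The last term sends the unobserved tail to $\dagger$. For every dataset, $\hat n$ is a flow with source $\hat\mu_0$, because both sides of the flow equation equal
$$\hat c(s):=\frac1N\sum_{h<H}\sum_a\gamma^hN_h(s,a).$$
Our estimates are
$$\hat J_B(r)=\max\big\{r^\top(w\hat d):\ w\in[0,B]^{S\times A},\ w\hat n\text{ is a flow with source }\hat\mu_0\big\}$$
and $\hat G_B(r)=\hat J_B(r)-r^\top\hat d$.

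**Feasible reward set estimation.** For $z=(v,r)\in\mathbb R^S\times\mathbb R^{S\times A}$, put
$$\nabla z(s,a,s')=v(s')-v(s),\qquad\nabla z(s,a,\dagger)=r(s,a)-v(s),$$
$$b^f_z(s,a)=\sum_yf(s,a,y)\nabla z(s,a,y).$$
Thus $b_z^f$ is a weighted Bellman residual, linear in $z$. We abbreviate $b_z=b_z^n$ and $\hat b_z=b_z^{\hat n}$.

**Lemma 3.1.** *Let $f$ be a flow with source $\nu$, and let $r\in[-1,1]^{S\times A}$. Whenever $wf$ is also a flow with source $\nu$,*
$$r^\top(wf_\dagger)=\nu^\top v+w^\top b^f_{(v,r)}\qquad\forall v\in\mathbb R^S.\tag{1}$$
*The maximum of $r^\top(wf_\dagger)$ over such $w\in[0,B]^{S\times A}$ equals*
$$\min_{v\in[-1,1]^S}\ \nu^\top v+B\big\|(b^f_{(v,r)})_+\big\|_1.\tag{2}$$

*Proof.* See Appendix B. ∎

Consequently, $\hat{\mathcal R}(\epsilon_g):=\{r\in[-1,1]^{S\times A}:\hat G_B(r)\le\epsilon_g\}$ is the projection onto $r$ of the polyhedron
$$\Big\{(r,v,\lambda):\ \hat\mu_0^\top v+B\mathbf 1^\top\lambda-\hat d^\top r\le\epsilon_g,\quad\lambda\ge\hat b_{(v,r)},\quad\lambda\ge0,\quad\|r\|_\infty,\|v\|_\infty\le1\Big\}.\tag{3}$$
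It has $O(|S||A|)$ variables and constraints.

### 3.2 Two-Sided Optimality Guarantee for Offline IRL

The constraint $d\le Bd_e$ makes $J_B$ sensitive to *relative* errors in the visit counts. The relative error at $s$ is governed by the probability $p(s)$ that a killed expert trajectory visits $s$ at all. This probability can be small even when the expected number of visits is large. The next lemma bounds the effect along any covered policy.

**Lemma 3.2.** *If $\pi$ is stationary and $d^\pi\in D_B$, then its killed trajectory satisfies*
$$\mathbb E^\pi\Big[\max_t\frac1{p(s_t)}\Big]\le B|S|.$$

*Proof.* See Appendix C. ∎

Let $k$ be the least integer such that the $k$ smallest positive entries of $d_e$ sum to at least $1/B$. Set
$$\Lambda=|S|\log\frac{6|S|}\delta+k\log\frac{e|S||A|}k,\qquad\tau=\min\Big\{|S|,\frac1{1-\gamma}\Big\}.$$

**Theorem 3.3.** *Let $B\ge1$, $\delta\in(0,1)$ and $N,H\ge1$, and put*
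$$\epsilon=3600\sqrt{\frac{B\Lambda}N}+720\,B\tau\gamma^H.$$
*With probability at least $1-\delta$, every $r\in[-1,1]^{S\times A}$ satisfies*
$$|\hat J_B(r)-J_B(r)|\le\epsilon/2,\qquad|r^\top(\hat d-d_e)|\le\epsilon/2,\qquad|\hat G_B(r)-G_B(r)|\le\epsilon.$$
*On the same event, for every $\epsilon_g\ge0$,*
$$\mathcal R_B(\epsilon_g-\epsilon)\subseteq\hat{\mathcal R}(\epsilon_g)\subseteq\mathcal R_B(\epsilon_g+\epsilon).$$
*In particular, $\mathcal R\subseteq\hat{\mathcal R}(\epsilon)\subseteq\mathcal R_B(2\epsilon)$.*

*Proof.* See Appendix D. The constants are not optimized. ∎

**Sample complexity analysis.** We always have $k\log(e|S||A|/k)\le|S||A|$. Hence, for a universal constant $C$, accuracy $\epsilon$ is reached once
$$N\ge\frac{C\,B|S|\big(|A|+\log(|S|/\delta)\big)}{\epsilon^2},\qquad H\ge\frac1{1-\gamma}\log\frac{CB|S|}\epsilon .\tag{4}$$
The LP also adapts to $k$ without knowing it. If $d_{\min}$ is the smallest positive entry of $d_e$, then $k\le\lceil1/(Bd_{\min})\rceil$. So $\tilde O\big((B|S|+d_{\min}^{-1})/\epsilon^2\big)$ trajectories suffice. Kim et al. (2024) highlight the choice $B=d_{\min}^{-1}$, which admits every policy supported on the expert's support. There we need $\tilde O(|S|/(d_{\min}\epsilon^2))$ trajectories, against their $\tilde O(|S||A|/(d_{\min}^2\epsilon^2))$.

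**Trade-off between soundness and completeness.** Both $G_B$ and $\hat G_B$ are positively homogeneous, so their difference is at most $\epsilon\|r\|_\infty$ in absolute value. The polytope
$$\{r\in[-1,1]^{S\times A}:\hat G_B(r)+\epsilon\|r\|_\infty\le\epsilon_g\}$$
therefore lies inside $\mathcal R_B(\epsilon_g)$, with no error term. It still contains $\mathcal R_B(\epsilon_g-2\epsilon)$. The meaningful measure of accuracy is thus the width of the two-sided inclusion.

**Reward selection and additional data.** The guarantee holds for all rewards on one event. It therefore covers a reward chosen from (3) by any data-dependent objective, or after adding linear constraints from human feedback. The theorem also applies to any stationary data-collecting policy. One may estimate $J_B$ from an exploratory policy, and $d_e$ from the expert using the case $B=1$, and add the two errors. This is useful for deterministic experts, for which $D_B=\{d_e\}$.

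## 4. Lower Bounds for Offline IRL

Throughout this section, $|S|\ge16$, $|A|\ge2$, $B\ge2$ and $0<\epsilon\le1/30$. The constant $c>0$ is universal, and trajectories may have any length, including $H=\infty$. An *instance* is a triple $(P,\mu_0,\pi_e)$.

### 4.1 Dependence on Coverage and Dimension

The first bound asks for completeness only on the exactly feasible rewards.

**Theorem 4.1.** *Let $\gamma\in[1/2,1)$. Suppose an estimator returns a set $\tilde{\mathcal R}$ such that, on every instance, $\mathcal R\subseteq\tilde{\mathcal R}\subseteq\mathcal R_B(\epsilon)$ with probability at least $3/4$. Then $N\ge cB|S||A|/\epsilon^2$.*

*Proof.* See Appendix F. ∎

### 4.2 Dependence on the Confidence Level

In (4), the factor $\log(1/\delta)$ is multiplied by $|S|$. This is unavoidable, even for one known reward.

**Theorem 4.2.** *There are a reward $r$, two instances with the same $P$ and $\mu_0$, and $\gamma_0<1$ with the following property. Let $\gamma\ge\gamma_0$ and $\delta\le1/16$. Estimating $G_B(r)$ within $\epsilon$, with probability at least $1-\delta$ on both instances, requires $N\ge cB|S|\log(1/\delta)/\epsilon^2$.*

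*Proof.* See Appendix G. ∎

Let $N^*$ be the least number of sufficiently long trajectories that allows, for every $\gamma$, estimation of $G_B$ with uniform error $\epsilon$ and confidence $1-\delta$ on all instances.

**Corollary 4.3.** *For $\epsilon\le1/60$ and $\delta\le1/16$,*
$$c\,\frac{B|S|(|A|+\log(1/\delta))}{\epsilon^2}\le N^*\le C\,\frac{B|S|(|A|+\log(|S|/\delta))}{\epsilon^2}.$$

*Proof.* The upper bound is (4). Thresholding an $\epsilon$-accurate estimate at $\epsilon$ gives a set between $\mathcal R$ and $\mathcal R_B(2\epsilon)$. Theorems 4.1 and 4.2 therefore both apply, and we average their bounds. ∎

## 5. Conclusion

An unrelaxed LP of polynomial size estimates the offline feasible reward set from both sides. The number of trajectories it needs is linear in the coverage radius and independent of the discount factor. This number is minimax-optimal up to a constant if, for example, $|A|\ge\log|S|$ or $\delta\le1/|S|$. We do not know whether the factor $\log|S|$ can be removed when both $|A|$ and $\delta$ are constant. We also do not claim that the truncation term is optimal.

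## A. Related Work

**Offline and horizon-free RL.** LPs over bounded density ratios appear in Zhan et al. (2022) and Ozdaglar et al. (2023). Assuming that every reachable pair is well covered, Yin and Wang (2021) obtain sharp offline reward-free rates. Under a similar assumption, Ren et al. (2021) obtain bounds for a fixed reward that are polylogarithmic in the horizon. In the fully covered case, our rate has the polynomial order found by Yin and Wang. Theorem 3.3 needs no lower bound on visitation, and it handles a comparator class that must itself be estimated. Bounds entirely free of the horizon are known in online RL (Li et al., 2021; Zhou et al., 2026).

**Techniques.** Bounding a total variance by telescoping the squared value function is standard (Azar et al., 2013), and Ren et al. (2021) use a recursive form of it. Absorbing a linear noise term into a quadratic one follows the offset method of Liang et al. (2015). Our interrupted policy is related to the clipped occupancies of Huang et al. (2023). The summation identity in Appendix C is a version of Foster's network theorem for non-reversible chains (see Tetali, 1999). Jia et al. (2025) also transfer trajectory-level quantities using only occupancy ratios, at a cost polynomial in the horizon. The lower bounds use the classical testing methods described by Tsybakov (2009).

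## B. Proof of Lemma 3.1

For any $w$ and $z=(v,r)$, collecting the coefficients of $v(s)$ gives
$$\nu^\top v+w^\top b_z^f=r^\top(wf_\dagger)+\sum_sv(s)\Big[\nu(s)+\sum_{x,a}(wf)(x,a,s)-\sum_{a,y}(wf)(s,a,y)\Big].$$
This proves (1) and identifies the left side as the Lagrangian of the maximization. That LP is bounded, and $w=\mathbf 1$ is feasible. By strong duality, its value is the minimum over $v\in\mathbb R^S$ of
$$\Psi(v)=\nu^\top v+B\|(b_z^f)_+\|_1 .$$
It remains to show that clipping $v$ to $[-1,1]$ does not increase $\Psi$.

Let $v'=\min(v,1)$ and $z'=(v',r)$. If $v(s)\ge1$, then $\nabla z'\le0$ on all edges leaving $s$. If $v(s)<1$, then $\nabla z'\le\nabla z$ on those edges. Hence $(b^f_{z'})_+\le(b^f_z)_+$. Since also $v'\le v$, we get $\Psi(v')\le\Psi(v)$.

For the lower clipping, (1) with $w=\mathbf 1$ gives
$$\Psi(v)=B\,r^\top f_\dagger-(B-1)\nu^\top v+B\|(b_z^f)_-\|_1 .$$
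Take $v'=\max(v,-1)$. The symmetric argument gives $(b^f_{z'})_-\le(b^f_z)_-$. Since $v'\ge v$ and $B\ge1$, again $\Psi(v')\le\Psi(v)$. ∎

## C. Proof of Lemma 3.2

Let $c(s)=\sum_{a,y}n(s,a,y)$ be the expected number of visits to $s$ by the killed expert. States with $c(s)=0$ almost surely occur neither in the data nor under a policy in $D_B$. We discard them here and in Appendix D.

For $\Phi:S\to[0,\infty)$, extended by $\Phi(\dagger)=0$, define
$$\mathrm{TV}(\Phi)=\sum_{s,a,y}n(s,a,y)\big(\Phi(s)-\Phi(y)\big)_+ .$$
This functional is subadditive and positively homogeneous. The flow equation gives the alternative form
$$\mathrm{TV}(\Phi)=\mu_0^\top\Phi+\sum_{s,a,y}n(s,a,y)\big(\Phi(y)-\Phi(s)\big)_+ .\tag{5}$$
A killed trajectory ends where $\Phi=0$, so $\max_t\Phi(s_t)$ is at most the sum of the downward steps of $\Phi$. If $d^\pi\in D_B$, the expected edge counts are at most $Bn$. Thus
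$$\mathbb E^\pi\big[\max_t\Phi(s_t)\big]\le B\,\mathrm{TV}(\Phi).\tag{6}$$
Writing $F=1/p$, it suffices to prove
$$\mathrm{TV}(F)\le|S|.\tag{7}$$

Let $\Gamma(y,s)$ be the expected number of visits to $s$ by the killed expert started at $y$, with $\Gamma(\dagger,s)=0$. For $s,y\in S$, the strong Markov property gives
$$c(s)=p(s)\Gamma(s,s),\qquad c(s)\ge p(y)\Gamma(y,s),\qquad\Gamma(y,s)\le\Gamma(s,s).$$
The first two relations say that $F(s)=\Gamma(s,s)/c(s)$ and $F(y)\ge\Gamma(y,s)/c(s)$. Together with the third, they give
$$\big(F(s)-F(y)\big)_+\le\frac{\Gamma(s,s)-\Gamma(y,s)}{c(s)},$$
which also holds for $y=\dagger$. Conditioning on the first step from $s$ shows that
$$\sum_{a,y}\frac{n(s,a,y)}{c(s)}\big(\Gamma(s,s)-\Gamma(y,s)\big)=1.$$
Each state therefore contributes at most $1$ to $\mathrm{TV}(F)$, which proves (7). ∎

## D. Proof of Theorem 3.3

Put
$$\eta=\epsilon/180=20\sqrt{B\Lambda/N}+4B\tau\gamma^H,\qquad\ell=\log(6|S|/\delta).$$
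If $\eta>1/32$, then $\epsilon/2>2$ and the claims are trivial. Assume $\eta\le1/32$.

Let $Z=[-1,1]^S\times[-1,1]^{S\times A}$, and define
$$g(s)=\frac{\hat c(s)}{c(s)},\qquad\xi_z(s,a)=\hat b_z(s,a)-g(s)b_z(s,a),$$
$$Q(w,z)=\sum_{s,a,y}w(s,a)\,n(s,a,y)\,\nabla z(s,a,y)^2 .$$
The ratio $g$ measures the error in the state counts. The residual $\xi_z$ measures the noise in the actions and transitions. Steps 1 and 2 bound these two errors with high probability. Step 3 bounds the variance term $Q$. Steps 4 and 5 compare the two LPs.

### Step 1: State counts

Fix $s$. Then $g(s)$ is the average of $N$ independent copies of
$$X=\frac1{c(s)}\sum_{h<H}\gamma^h\mathbf 1\{s_h=s\}.$$
Let $Y$ be the number of visits to $s$ by the killed expert. Given $Y\ge1$, it is geometric with mean $\Gamma(s,s)$, so $\mathbb EY^j\le p(s)\,j!\,\Gamma(s,s)^j$. Also, $c(s)X$ is at most the conditional mean of $Y$ given the infinite unkilled trajectory. Jensen's inequality yields $\mathbb EX^j\le j!\,F(s)^{j-1}$.

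We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|X|^j\le\frac{j!}2\sigma^2u^{j-2}$ for all $j\ge2$, then the average of $N$ independent copies is within $\sqrt{2\sigma^2\ell/N}+u\ell/N$ of $\mathbb EX$, except with probability $2e^{-\ell}$. Here $\sigma^2=2F(s)$ and $u=F(s)$, so the deviation is at most
$$2\sqrt{\frac{F(s)\ell}N}+\frac{F(s)\ell}N\le\eta+\frac{2F(s)\ell}{\eta N}.$$

The bias is
$$\beta(s)=1-\mathbb EX=\frac1{c(s)}\sum_{h\ge H}\gamma^h\,\mathbb P^{\pi_e}(s_h=s).$$
The Markov property at time $H$ gives $\beta(s)\le\gamma^H\Gamma(s,s)/c(s)=\gamma^HF(s)$. Also, $\mathrm{TV}(\beta)\le\sum_sc(s)\beta(s)=\gamma^H/(1-\gamma)$. By (7), one of the choices $\bar\beta\in\{\beta,\gamma^HF\}$ satisfies both $\bar\beta\ge\beta$ and $\mathrm{TV}(\bar\beta)\le\tau\gamma^H$.

Define the deterministic function $\Phi=2\ell F/(\eta N)+\bar\beta$. Then
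$$B\,\mathrm{TV}(\Phi)\le\frac{2B|S|\ell}{\eta N}+B\tau\gamma^H\le\eta.\tag{8}$$
A union bound over states shows that, with probability at least $1-\delta/3$,
$$|g(s)-1|\le\eta+\Phi(s)\qquad\forall s.\tag{9}$$
Let $S_+=\{s:\Phi(s)<1/4\}$, a deterministic set. Under (9), we have $1/2\le g\le3/2$ on $S_+$.

Finally, apply Hoeffding's inequality with a union bound over sign vectors. Except with probability $2^{|S|}e^{-N\eta^2/2}\le\delta/3$,
$$\|\hat\mu_0-\mu_0\|_1\le\eta.\tag{10}$$

### Step 2: Uniform control of the noise

Let $W$ be the set of $w\in[0,B]^{S\times A}$ that vanish outside $S_+\times A$.

**Lemma D.1.** *Outside an event of probability $\delta/3$, condition (9) implies*
$$w^\top|\xi_z|\le\eta\big(1+w^\top d_e+Q(w,z)\big)\qquad\forall w\in W,\ z\in Z.\tag{11}$$

*Proof.* We first undo the treatment of the last step. Set
$$n^\circ(s,a,s')=\frac1N\sum_{h<H}\gamma^{h+1}N_h(s,a,s'),\qquad n^\circ(s,a,\dagger)=\frac{1-\gamma}N\sum_{h<H}\gamma^hN_h(s,a),$$
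and define $\xi_z^\circ$ as $\xi_z$ with $n^\circ$ in place of $\hat n$. Passing from $n^\circ$ to $\hat n$ redirects total mass $\gamma^H$ to $\dagger$. Hence, for $w\in W$ and $z\in Z$,
$$w^\top|\xi_z-\xi^\circ_z|\le2B\gamma^H\le\eta/2.\tag{12}$$
Pairs with $d_e(s,a)=0$ almost surely contribute nothing, and we ignore them.

*A fixed test function.* Fix a set $I\subseteq S_+\times A$ of $j\ge1$ pairs in the support of $d_e$. Fix signs $\sigma\in\{\pm1\}^I$, extended by zero, and a point $z\in Z$. Write $q_I(z)=Q(\mathbf 1_I,z)$. Put $t=\eta/12$ and $\psi(s,a,y)=t\,\sigma(s,a)\nabla z(s,a,y)$, so that $|\psi|\le1$. Let
$$m(s)=\sum_{a,y}\frac{n(s,a,y)}{c(s)}(\psi+\psi^2)(s,a,y).$$
From state $s$, the next edge of the killed expert has law $n(s,\cdot,\cdot)/c(s)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\psi-m(s)}$ is at most $1$. So the product of these factors over the surviving steps $h<H$ of $N$ killed trajectories has mean at most $1$.

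Now average the exponent over the killing times, holding the unkilled data fixed. Jensen's inequality gives
$$\mathbb E\exp\Big(N\Big[t\,\sigma^\top\xi^\circ_z-t^2\sum_{(s,a)\in I}\sum_yg(s)\,n(s,a,y)\nabla z(s,a,y)^2\Big]\Big)\le1.$$
By Markov's inequality, outside an event of probability $e^{-L}$, condition (9) implies
$$\sigma^\top\xi_z^\circ\le\tfrac32\,t\,q_I(z)+\frac L{tN}.\tag{13}$$

*A net.* Both $\sigma^\top\xi^\circ_z$ and $q_I(z)$ depend only on the at most $|S|+j$ coordinates $(v,r|_I)$. Put $\rho_I=1/B+d_e(I)$. In these coordinates,
$$K_I=\{z\in Z:q_I(z)\le\rho_I\}$$
is a deterministic symmetric convex body. By the usual volume comparison, it has a $\frac12$-net in its own norm with at most $5^{|S|+j}$ points. The supremum of a linear functional over $K_I$ is at most twice its maximum over this net.

Apply (13) to every $I$, every $\sigma$ and every net point, with
$$L=L_j:=\log\frac3\delta+|S|\log5+j\log\frac{20e|S||A|}j .$$
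There are at most $(2e|S||A|/j)^j$ pairs $(I,\sigma)$ with $|I|=j$. The total failure probability is therefore at most $\frac\delta3\sum_{j\ge1}2^{-j}=\delta/3$.

*The size of $L_j$.* On $(0,|S||A|]$, the function $x\log(e|S||A|/x)$ increases, while $\log(e|S||A|/x)$ decreases and is at least $1$. Since $\log20<3$, we obtain $L_j\le4\Lambda\max\{1,j/k\}$.

The set $I$ contains $\lfloor j/k\rfloor$ disjoint groups of $k$ pairs, each of $d_e$-mass at least $1/B$. Hence
$$\max\{1,j/k\}\le1+\lfloor j/k\rfloor\le B\rho_I .$$
It follows that $L_j/N\le4B\Lambda\rho_I/N\le\eta^2\rho_I/100$, and so
$$\sup_{z\in K_I}\sigma^\top\xi_z^\circ\le3t\rho_I+\frac{2L_j}{tN}\le\frac\eta2\rho_I .$$

*All test functions.* For $z\in Z$, the point $z/\max\{1,\sqrt{q_I(z)/\rho_I}\}$ belongs to $K_I$. By linearity, $\sigma^\top\xi^\circ_z\le\frac\eta2(\rho_I+q_I(z))$. Maximizing over $\sigma$ and multiplying by $B$ gives
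$$w^\top|\xi_z^\circ|\le\tfrac\eta2\big(1+w^\top d_e+Q(w,z)\big)$$
for $w=B\mathbf 1_I$. For fixed $z$, both sides are affine in $w$. The inequality thus extends from the vertices of the box $W$ to all of $W$. Adding (12) proves (11). ∎

From now on we assume (9), (10) and (11), which hold together with probability at least $1-\delta$. The rest of the argument holds for every dataset in this event.

### Step 3: The variance term

For $z\in Z$, let $z^\sharp=(1-z)^2/4$ entrywise. Its entries lie in $[0,1]$.

**Lemma D.2.** *Suppose that $w\in W$ and $z\in Z$ satisfy*

1. $w^\top d_e\le3$;
2. $\min\{w^\top\hat b_{z^\sharp},\ w^\top(gb_{z^\sharp})\}\le1$;
3. $\min\{w^\top(\hat b_z)_+,\ w^\top(gb_z)_+\}\le3$.

*Then $w^\top|\xi_z|\le72\eta$.*

*Proof.* Write $Q=Q(w,z)$. On each edge leaving $s$, direct expansion gives
$$|\nabla z^\sharp|\le|\nabla z|,\qquad(\nabla z)^2=4\nabla z^\sharp+2(1-v(s))\nabla z .$$
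By the first relation, condition 1 and (11), both $w^\top|\xi_z|$ and $w^\top|\xi_{z^\sharp}|$ are at most $\eta(4+Q)$.

Multiply the second relation by $wgn$ and sum over edges. Using $g\ge1/2$ on $S_+$ and $0\le1-v\le2$, followed by conditions 2 and 3, we get
$$\frac Q2\le4w^\top(gb_{z^\sharp})+4w^\top(gb_z)_+\le16+8\eta(4+Q)\le17+\frac Q4 .$$
Hence $Q\le68$, and $w^\top|\xi_z|\le72\eta$. ∎

### Step 4: Lower bound on the empirical value

Fix $r$. Let $d^\pi=w^*d_e$ attain $J_B(r)$, with $w^*\in[0,B]^{S\times A}$. Let $\hat v$ attain (2) for $\hat n$, and put $\hat z=(\hat v,r)\in Z$.

Run the killed policy $\pi$ together with an independent uniform variable $U\in[0,1]$. Interrupt it, before it acts, on first reaching a state $s$ with $\eta+4\Phi(s)\ge U$. By (6) and (8), the probability of interruption is at most $5\eta$.

The decision to interrupt at $s$ does not depend on the next edge. So the expected edge counts of the interrupted process are $\theta(s)w^*(s,a)n(s,a,y)$, for some $\theta$ with
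$$0\le\theta(s)\le\big(1-\eta-4\Phi(s)\big)_+ .$$
In particular, $\theta=0$ outside $S_+$, and $\theta\le g$ by (9). Define $w=w^*\theta/g$ on $S_+\times A$ and $w=0$ elsewhere. Then $w\in W$, $w\le w^*$, and the edge counts equal $wgn$.

For any $z\in Z$, telescoping along the interrupted trajectory gives
$$\mu_0^\top v+w^\top(gb_z)=\mathbb E[\text{final value of }z].\tag{14}$$
The final value is $v(s)$ after an interruption at $s$, and the reward of the last pair otherwise.

We check the conditions of Lemma D.2 for $(w,\hat z)$.

1. We have $w^\top d_e\le w^{*\top}d_e=1$.
2. Applying (14) to $\hat z^\sharp$, whose entries lie in $[0,1]$, gives $w^\top(gb_{\hat z^\sharp})\le1$.
3. We have $w^\top(\hat b_{\hat z})_+\le B\|(\hat b_{\hat z})_+\|_1=\hat J_B(r)-\hat\mu_0^\top\hat v\le2$.

An interruption changes the final value by at most $2$. By (10), Lemma D.2 and (14),
$$\hat J_B(r)\ge\hat\mu_0^\top\hat v+w^\top\hat b_{\hat z}\ge\mu_0^\top\hat v+w^\top(gb_{\hat z})-73\eta\ge J_B(r)-83\eta .$$

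### Step 5: Upper bound on the empirical value

Keep $\pi$ and $w^*$ as above. Let $v$ attain (2) for $n$, and put $z=(v,r)$ and $\phi=B(b_z)_+$. Then
$$\|\phi\|_1=J_B(r)-\mu_0^\top v\le2 .$$

*The multipliers lie along the trajectory of $\pi$.* We have $w^*b_z\le\phi$ entrywise, and the two sums agree by (1). Hence $w^*b_z=\phi\ge0$. Under $\pi$, every increment $\nabla z$ therefore has nonnegative conditional mean. Moreover, $\phi(s,a)$ is the expected sum of the increments made at $(s,a)$.

For $E\subseteq S$, it follows that $\sum_{s\in E,a}\phi(s,a)$ is at most the expected sum of all increments from the first visit to $E$ onward. That sum telescopes to at most $2$, so
$$\sum_{s\in E,\,a}\phi(s,a)\le2\,\mathbb P^\pi(\text{the killed trajectory visits }E).$$
Integrate this over the level sets $E=\{\Phi>u\}$, $u>0$. By (6) and (8),
$$\sum_{s,a}\phi(s,a)\Phi(s)\le2\,\mathbb E^\pi\big[\max_t\Phi(s_t)\big]\le2\eta .$$
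Together with (9), this gives
$$\sum_{s,a}g(s)\phi(s,a)\le\|\phi\|_1+4\eta.\tag{15}$$

*A modified certificate.* Set $v'=\min(1,v+8\Phi)$ and $z'=(v',r)\in Z$. Outside $S_+$ we have $v'=1$. If $v'(s)=1$, then $\nabla z'\le0$ on the edges leaving $s$. Otherwise, $\nabla z'\le\nabla z+8(\Phi(y)-\Phi(s))$ on those edges. In both cases,
$$(b_{z'})_+(s,a)\le(b_z)_+(s,a)+8\sum_yn(s,a,y)\big(\Phi(y)-\Phi(s)\big)_+ .$$
Now use $g\le3/2$ on $S_+$, along with (15), (5) and (8):
$$\mu_0^\top v'+B\sum_{S_+\times A}g\,(b_{z'})_+\le\mu_0^\top v+\|\phi\|_1+4\eta+12B\,\mathrm{TV}(\Phi)\le J_B(r)+16\eta.\tag{16}$$

*Testing the empirical optimizer.* Let $\hat w$ attain $\hat J_B(r)$, and let $w=\hat w\mathbf 1_{S_+\times A}\in W$. We check the conditions of Lemma D.2 for $(w,z')$.

1. For $z_0=(0,\mathbf 1)$, we have $b_{z_0}=d_e$, $\hat b_{z_0}=\hat d$ and $Q(w,z_0)=w^\top d_e$. Also, $w^\top\hat d\le\hat w^\top\hat d=1$. So (11) gives $\frac12w^\top d_e\le1+\eta(1+2w^\top d_e)$, and hence $w^\top d_e\le3$.
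2. On edges leaving a state outside $S_+$, we have $\nabla(z')^\sharp\ge0$. Thus $w^\top\hat b_{(z')^\sharp}\le\hat w^\top\hat b_{(z')^\sharp}\le1$, by (1).
3. By (16), $w^\top(gb_{z'})_+\le2+16\eta\le3$.

Finally, $\hat b_{z'}\le0$ outside $S_+\times A$. Combining (1), (10), Lemma D.2 and (16),
$$\hat J_B(r)=\hat\mu_0^\top v'+\hat w^\top\hat b_{z'}\le\mu_0^\top v'+w^\top(gb_{z'})+73\eta\le J_B(r)+89\eta .$$

### Completing the proof

Steps 4 and 5 give $|\hat J_B(r)-J_B(r)|\le90\eta=\epsilon/2$ for every $r$.

Those steps use only (8)–(11), which remain true, with the same $\eta$ and $\Phi$, when the radius $B$ is replaced by $1$. At radius $1$, the only probability vector below $d_e$ is $d_e$ itself, and likewise for $\hat d$. So $J_1(r)=r^\top d_e$ and $\hat J_1(r)=r^\top\hat d$, and we obtain $|r^\top(\hat d-d_e)|\le\epsilon/2$ on the same event. The bound on $\hat G_B-G_B$ and the inclusions follow. ∎

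## E. Comparison to Earlier Guarantees

**The relaxed LP.** Kim et al. (2024) use a matrix $X$ whose $N_x$ columns lie in $[-1,1]^S$, and the relaxation level
$$\epsilon_x=B(1+\gamma)\Big(\gamma^H+(1-\gamma^H)\sqrt{2|S||A|\log(2N_x/\delta)/N}\Big).$$
For a reward to be accepted, there must be $u\ge0$ such that $V=Xu$ satisfies $V\ge r+\gamma\hat PV$ on observed pairs, and
$$(1-\gamma)\mu_0^\top V+\epsilon_x\mathbf 1^\top u-r^\top\hat d_e\le\epsilon_g .$$
Here $\hat P$ is their empirical kernel, and $\hat d_e$ has total mass $1-\gamma^H$.

Suppose every pair is observed, and take the feasible reward $r\equiv1$. The Bellman constraint forces $\min_sV(s)\ge1/(1-\gamma)$. Since $\mathbf 1^\top u\ge\|V\|_\infty$, acceptance requires $\epsilon_g\ge\epsilon_x/(1-\gamma)$. For their suggested choice $N_x=2^{|S|}$, keeping $\epsilon_g\le\epsilon\le1/2$ then requires
$$N\ge\frac{B^2|S|^2|A|}{4(1-\gamma)^2\epsilon^2}.$$
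The same calculation puts a truncation term of at least $B\gamma^H/(1-\gamma)$ into $\epsilon_g$. Our term $B\tau\gamma^H$ is never of larger order.

**Episodic problems.** Consider an episodic MDP with horizon $T\ge2$ and $m$ states per stage. Suppose that a behavior policy visits every reachable stage-state-action triple with probability at least $\rho$.

Take stage-state pairs as states, and append an absorbing state with zero reward. Set $\gamma=1-1/T$, and multiply the reward at stage $t\in\{0,\dots,T-1\}$ by $\gamma^{T-1-t}$. Normalized discounted values are then episodic returns multiplied by $(1-\gamma)\gamma^{T-1}\ge1/(eT)$. Trajectories can be padded to any length using a fixed action, so truncation plays no role.

With $B=1/\rho$, every episodic policy is covered and $k\le\lceil eT\rceil$. Theorem 3.3 estimates the optimal return within $\epsilon$, for all rewards, from $\tilde O(T^3m/(\rho\epsilon^2))$ behavior episodes. The corresponding bound of Lazzati et al. (2025, Table 1) is $\tilde O(T^4m/(\rho\epsilon^2))$. Their work also treats best-case and worst-case values over uncovered dynamics, which we do not address. The metric of Zhao et al. (2023) differs from ours, and we claim no implication between their theorem and Theorem 3.3.

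## F. Proof of Theorem 4.1

**Instances.** Put $m=|S|-4$, $q=\lfloor|A|/2\rfloor$, $M=mq$ and $\alpha=15\epsilon\le1/2$. Then $M\ge\max\{12,|S||A|/4\}$. The states are an initial state $o$, absorbing states $x_0,x_+,x_-$, and middle states $1,\dots,m$.

At $o$, action 1 leads to a uniformly random middle state, and all other actions lead to $x_0$. The expert takes action 1 with probability $2/B$, and action 2 otherwise.

At a middle state $i$, label $2q$ of the actions by $(j,\sigma)$, with $j\le q$ and $\sigma=\pm1$. The expert chooses uniformly among these. In the instance indexed by $\theta\in\{\pm1\}^{m\times q}$, action $(j,\sigma)$ stays at $i$ with probability $\gamma$. It moves to $x_\pm$ with probability $(1-\gamma)(1\pm\alpha\sigma\theta_{ij})/2$. A leftover action, if there is one, leads to $x_0$. At absorbing states the expert plays action 1.

**A feasible reward.** Define
$$r_\theta(x_\pm,\cdot)=\pm1,\qquad r_\theta(i,(j,\sigma))=-\gamma\alpha\sigma\theta_{ij},$$
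and $r_\theta=0$ elsewhere. Let $V(x_\pm)=\pm1/(1-\gamma)$ and $V=0$ elsewhere. In instance $\theta$, we have $r_\theta+\gamma PV=V$ at every pair. Every policy thus has value $0$, and $r_\theta\in\mathcal R$.

**Separation.** In instance $\theta'$, every $d\in D$ satisfies
$$r_\theta^\top d=(r_\theta-r_{\theta'})^\top d=\gamma\alpha\sum_{i,j,\sigma}d(i,(j,\sigma))\,\sigma\,(\theta'_{ij}-\theta_{ij}).$$
This vanishes for the expert, by symmetry in $\sigma$.

Consider the policy that takes action 1 at $o$ and at absorbing states, and at $i$ chooses uniformly among the actions $(j,\theta'_{ij})$. Its nonzero occupancy ratios are $B/2$ at $o$, $B$ at middle states, and $B(1\pm\alpha)/2$ at $x_\pm$. Its occupancy measure therefore lies in $D_B$.

This policy spreads mass $\gamma/(1+\gamma)$ uniformly over $M$ middle pairs. If $\theta$ and $\theta'$ differ in at least $M/4$ coordinates, then in instance $\theta'$,
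$$G_B(r_\theta)\ge\frac{\gamma^2}{1+\gamma}\cdot\frac\alpha2\ge\frac\alpha{12}>\epsilon .$$

**Information.** The Gilbert–Varshamov bound gives a set $\Theta\subseteq\{\pm1\}^M$ with pairwise Hamming distances at least $M/4$ and $|\Theta|\ge e^{M/8}>4$. When the estimator succeeds, its output contains exactly one of the rewards $r_\theta$, $\theta\in\Theta$, namely that of the true instance.

Two instances differ only in the direction of the single exit from the middle states. Such an exit occurs with probability at most $2/B$. The Kullback–Leibler divergence between their datasets is thus at most
$$K:=N\cdot\frac2B\cdot\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{6N\alpha^2}B .$$
Fano's inequality bounds the average probability of correct identification by $(K+\log2)/\log|\Theta|$. For this to reach $3/4$, we need $K\ge\frac14\log|\Theta|\ge M/32$. Hence $N\ge BM/(192\alpha^2)$. ∎

## G. Proof of Theorem 4.2

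**Instances.** Let $L=\lfloor(|S|-3)/2\rfloor$ and $\alpha=20\epsilon<1$. Use an initial state $o$ and a path $0,1,\dots,2L+1$ whose two ends are absorbing. Any remaining state is unreachable. The reward $r$ is $1$ at state $2L+1$ and $0$ elsewhere.

At $o$, action 1 leads to state $1$ or state $2L$ with equal probabilities, and all other actions lead to $0$. At interior states, action 1 moves right and all other actions move left. Every policy below uses only actions 1 and 2, and plays action 1 at the absorbing states.

Give the link between $j$ and $j+1$ a weight $\kappa_j$, for $0\le j\le2L$.

- In instance 0, $\kappa_L=1/8$ and all other weights are $1$.
- In instance 1, each of these weights is multiplied by $\exp(\alpha\min\{j,2L-j\}/L)$.

In both instances, $\kappa_0=\kappa_{2L}=1$. The expert takes action 1 at $o$ with probability $2/B$. At an interior state $x$, it moves right with probability $\kappa_x/(\kappa_{x-1}+\kappa_x)$.

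Without discounting, the expert's expected number of visits to $x$ is $(\kappa_{x-1}+\kappa_x)/B$. Indeed, these numbers solve the balance equations of the absorbing chain, whose solution is unique. So the expert makes on average $\kappa_x/B$ right moves and $\kappa_{x-1}/B$ left moves from $x$. In particular, it is absorbed at $2L+1$ with probability $1/B$, and $r^\top d_e\to1/B$ as $\gamma\to1$ in both instances.

**Instance 0.** To reach $2L+1$, a killed trajectory must enter the path at $2L$ or move right from $L$. For a policy in $D_B$, these events have probabilities at most $1/2$ and $B\cdot\kappa_L/B=1/8$. Hence $J_B(r)\le5/8$ for every $\gamma$.

**Instance 1.** Put $t=(1+\alpha)/8$, so that $t<\min\{e^\alpha/8,\,1/4\}$. Consider the policy that always plays action 1, except at state $1$, where it moves right with probability $2t$. The table compares its undiscounted behavior with $B$ times that of the expert.

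| Quantity | This policy | $B\times$ expert |
|---|---|---|
| Plays of action 1 at $o$ | $1$ | $2$ |
| Left moves from $1$ | $1/2-t$ | $1$ |
| Right moves from $x$, for $1\le x<2L$ | $t$ | $\kappa_x$ |
| Right moves from $2L$, and absorption at $2L+1$ | $1/2+t$ | $1$ |
| Absorption at $0$ | $1/2-t$ | $B-1$ |

In each row the first number is strictly smaller than the second. As $\gamma\to1$, the vector $d/(1-\gamma)$ tends to the undiscounted counts on transient pairs, and $d$ tends to the absorption probabilities at absorbing states. So this policy belongs to $D_B$ for all $\gamma$ close to $1$, and its value tends to $5/8+\alpha/8$.

Since $\alpha/8>2\epsilon$, there is $\gamma_0<1$ such that the two values of $G_B(r)$ differ by more than $2\epsilon$ for all $\gamma\ge\gamma_0$.

**Information.** At each interior state, the log-odds of the two experts differ by $\alpha/L$. The Bernoulli log-partition function has second derivative at most $1/4$, so each visit contributes at most $\alpha^2/(8L^2)$ to the divergence. In instance 0, the expected number of interior visits is at most $4L/B$. The divergence between the datasets is therefore at most $K=N\alpha^2/(2BL)$.

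An estimator as in the theorem yields a test whose two error probabilities are each at most $\delta$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-K}$. Hence
$$N\ge\frac{2BL}{\alpha^2}\log\frac1{4\delta}\ge\frac{cB|S|\log(1/\delta)}{\epsilon^2}.\qquad∎$$
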